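\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\blacklozenge}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}[1]{\ensuremath{\mathbf{#1}}}
\newenvironment{pf}[1]
 {\par\smallskip\noindent\emph{Proof of #1.}\def\pfname{#1}\ }
 {\hspace*{\fill}{\tiny(\pfname)}\,$\Box$\par\smallskip}

\title{When Exclusive-Or Needs Infinitely Many Axioms:
Affine Logic on the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether modal logic with only XOR and the constants can be finitely
axiomatized in its own language, using rules that preserve truth throughout
a model. We answer this for the fifteen frame classes of the modal cube and
any number of modalities. Finitely many identities suffice for K and KD,
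and for the six Euclidean classes with one modality. In all other cases,
including T, S4, and bimodal S5, there is not even an axiomatization in
finitely many variables.
\end{abstract}

\section{Introduction}
Restricting the Boolean connectives of a logic is a standard way to locate
the source of its difficulty. Hemaspaandra, Schnoor, and
Schnoor~\cite{HSS} carried this out for modal satisfiability along Post's
lattice~\cite{Post}; see~\cite{Survey} for a recent survey. Their
classification is complete for \cl{K} and \cl{KD}. For \cl{T}, \cl{S4}, and
\cl{S5}, it leaves out the \emph{affine} fragments, which are built from
exclusive-or and constants.

Over \cl{K} and \cl{KD}, affine formulas can be brought into a normal form
by a few simple laws, and this gives a polynomial-time algorithm~\cite{HSS}.
Frame conditions create new laws. For example,
$\D(p\oplus\D p\oplus\top)$ is valid on reflexive frames but not on serial
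ones. Krebs and Meier~\cite{KM} showed that affine satisfiability is
NP-hard for \cl{S5} with two modalities, using the formula
$\D(x\oplus y)\oplus\D x\oplus\D y$ as a substitute for conjunction. They
also suggest that the algorithm of~\cite{HSS} might be adapted to \cl{T}
and \cl{S4}.

This raises a question that, to our knowledge, has not been considered.
\emph{Do all the affine laws of a frame class follow from finitely many of
them?} The neighbouring results are positive. Every fragment of classical
propositional logic has a finite basis of identities, by
Lyndon~\cite{Lyndon}, and a finite calculus for its consequence relation,
by Rautenberg~\cite{Rautenberg}. The identities of intuitionistic
equivalence are finitely based, by Kabzi\'nski and Wro\'nski~\cite{KW}.
With all connectives, the logics of the modal cube have their familiar
finite axiomatizations. These do not settle our question, because their
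derivations leave the affine language.

We give the answer for the whole cube and every number $k$ of modalities
(Table~\ref{tab:cube}). A finite basis of identities exists for \cl{K} and
\cl{KD}, which is in substance due to~\cite{HSS}, and for the six Euclidean
classes if $k=1$. In every other case, no set of axioms and
truth-preserving rules in finitely many variables is complete. In
particular, no finite set of equivalence-preserving rewrite rules reduces
all unsatisfiable affine formulas of \cl{T} or of \cl{S4} to $\bot$. These
results need no complexity assumption.

The negative part follows a classical plan: find an algebra that violates
a valid law although its subalgebras with few generators are
representable. The plan goes back to Birkhoff~\cite{Birkhoff} and is well
known from relation algebras~\cite{Monk,Jonsson}. The difficulty here is
to write down the violated law without conjunction. We do so by passing a
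formula through a sequence of affine tests, one at a time. For transitive
frames, this step uses the formula of Krebs and Meier.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:neg}
proves the negative results and Section~\ref{sec:pos} the positive ones.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Modal Logic.}
For background, see~\cite{CZ}. Fix $k\ge1$. We write $+,0,1$ for
$\oplus,\bot,\top$, and $\D$ for $\D_1$. The \emph{affine formulas} are
given by
\[
 \varphi::=0\mid 1\mid p\mid\varphi+\varphi\mid\D_i\varphi
 \qquad(1\le i\le k).
\]
All formulas below are affine. A \emph{frame} is a tuple
$(W,R_1,\dots,R_k)$ with $W\neq\emptyset$ and $R_i\subseteq W\times W$. A
\emph{structure} also assigns a set of worlds to each variable. In a given
structure, we identify a formula with the set of worlds where it is true.
Thus $+$ is symmetric difference, and $\D_iX$ is the set of worlds with an
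$R_i$-successor in $X$.

The \emph{modal cube} consists of the fifteen frame classes obtained by
choosing some of the following properties and requiring them of every
$R_i$: serial (D), reflexive (T), symmetric (B), transitive (4), and
Euclidean (5). A relation $R$ is Euclidean if $uRv$ and $uRw$ imply $vRw$.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}\toprule
\textbf{Frame classes} & $k=1$ & $k\ge2$\\\midrule
\cl{K}, \cl{KD} & yes & yes\\
\cl{T}, \cl{K4}, \cl{KD4}, \cl{S4} & no & no\\
\cl{KB}, \cl{KDB}, \cl{KTB} & no & no\\
\cl{K5}, \cl{KD5}, \cl{K45}, \cl{KD45}, \cl{KB5}, \cl{S5} & yes & no\\
\bottomrule
\end{tabular}
\medskip
\caption{The modal cube. ``Yes'' means that there is a finite basis.
``No'' means that there is no axiomatization of bounded width.}
\label{tab:cube}
\end{table}

We use two abbreviations, the first of which is the formula
from~\cite{KM}:
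\[
 x*y=\D(x+y)+\D x+\D y,\qquad \Delta_yx=\D(x+y)+\D y .
\]
No world satisfies exactly one of $\D x$, $\D y$, and $\D(x+y)$. Hence, in
every structure,
\begin{equation}\label{eq:basic}
 x*y=\D x\cap\D y\cap\D(x+y)\qquad\text{and}\qquad\Delta_yx\subseteq\D x .
\end{equation}

\paragraph{Calculi.}
A \emph{rule} has finitely many formulas as premises and one as its
conclusion. An axiom is a rule without premises. A \emph{calculus} is a
set of rules, and derivations use substitution instances of these rules.
The calculus has \emph{width at most $m$} if each rule contains at most
$m$ variables. Every finite calculus has bounded width.

\begin{definition}
Let \cl{F} be a class of frames. A rule is \emph{sound} for \cl{F} if its
conclusion is true everywhere in each \cl{F}-structure in which its
premises are true everywhere. An \emph{axiomatization} of \cl{F} is a
calculus of sound rules that derives every \cl{F}-valid affine formula. A
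\emph{basis} for \cl{F} is a set of \cl{F}-valid identities between affine
formulas from which all others follow in equational logic.
\end{definition}

Necessitation, detachment for $\leftrightarrow$, and replacement of
equivalents are sound for every class. A basis becomes an axiomatization
if we read $\varphi=\psi$ as $\varphi+\psi+1$ and add the finitely many
rules of equational logic, together with the rule leading from $p+1+1$ to
$p$. So a finite basis gives a finite axiomatization, and a basis in
finitely many variables gives one of bounded width.

\paragraph{Algebras.}
An \emph{algebra} is a vector space over $\GF$ with a distinguished element
$1$ and unary operations $\D_1,\dots,\D_k$ that fix $0$. These operations
need not be linear. The subsets of a frame $\mathfrak F$ form an algebra
$\mathfrak F^+$. An algebra is \emph{$m$-representable} over a frame class
\cl{G} if any $m$ of its elements lie in a subalgebra that embeds into
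$\mathfrak F^+$ for some $\mathfrak F\in\cl{G}$.

\begin{lemma}\label{lem:local}
Let $A$ be $m$-representable over \cl{G}, and assign elements of $A$ to the
variables. Then the set of formulas with value $1$ is closed under
derivations in any calculus of width at most $m$ that is sound for \cl{G}.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:local}}
Consider an instance of a rule whose premises have value $1$. The values of
the at most $m$ substituted formulas lie in a subalgebra that embeds into
some $\mathfrak F^+$ with $\mathfrak F\in\cl{G}$. Interpret the variables of
the rule by the images of these values. The premises of the rule are then
true everywhere, and hence so is its conclusion. By injectivity, the
conclusion of the instance has value $1$.
\end{pf}

\section{Affine Logic on T, S4, and Multi-Modal S5 Frames Is Not Finitely
Axiomatizable}\label{sec:neg}
We prove more than the negative entries of Table~\ref{tab:cube}, since
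soundness is needed only for a small class of frames. Consider the finite
frames in which $R_2,\dots,R_k$ all equal $W\times W$. Among them, let
\cl{PO} consist of those where $R_1$ is a partial order, \cl{RS} of those
where $R_1$ is reflexive and symmetric, and \cl{EQ} of those where $R_1$ is
an equivalence relation.

\begin{theorem}\label{thm:neg}
Let \cl{F} and \cl{G} be frame classes that satisfy one of the following.
\begin{enumerate}
\item[(a)] $R_1$ is reflexive in all \cl{F}-frames or transitive in all
 \cl{F}-frames, and $\cl{G}=\cl{PO}$.
\item[(b)] $R_1$ is symmetric in all \cl{F}-frames, and $\cl{G}=\cl{RS}$.
\item[(c)] $k\ge2$, $R_2$ is reflexive or Euclidean in each \cl{F}-frame,
 and $\cl{G}=\cl{EQ}$.
\end{enumerate}
Then no calculus of bounded width that is sound for \cl{G} derives all
\cl{F}-valid affine formulas. In particular, if $\cl{G}\subseteq\cl{F}$,
then \cl{F} has no axiomatization of bounded width.
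\end{theorem}

\begin{pf}{Thm.~\ref{thm:neg}}
Fix a width $m$, and let $n=m+2$ and $r=2^n$. We construct an algebra that
is $m$-representable over \cl{G}, and an \cl{F}-unsatisfiable formula
$\chi_r$ that takes a nonzero value in it. Then $\chi_r+1$ is \cl{F}-valid,
but it is not derivable by Lemma~\ref{lem:local}.

We start with two algebras $G^0$ and $G^1$ with a single diamond. Let
$d_1,\dots,d_n$ be the unit vectors of $\GF^n$, and let $\one$ be their sum.
For $\varepsilon\in\{0,1\}$, the space underlying $G^\varepsilon$ is
$\GF^n\times\GF^n\times\GF$. We put $1=(\varepsilon\one,\one,0)$ and
$\D(a,c,\tau)=(\varepsilon a,c',\tau')$, where
\[
 c'_i=c_i\vee\bigvee_{l\ne i}a_l,\qquad
 \tau'=\begin{cases}\tau&\text{if }a=0,\\0&\text{if }a\ne0.\end{cases}
\]
The coordinate $\tau$ does not behave like a world. On a small subalgebra,
however, it behaves like the difference between two copies of a world.

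\begin{lemma}\label{lem:rep}
$G^1$ is $m$-representable over finite partial orders, and $G^0$ is
$m$-representable over finite equivalence relations.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:rep}}
The first components of $m$ elements, together with $\one$, span a proper
subspace $U$ of $\GF^n$. The elements lie in the subalgebra
$U\times\GF^n\times\GF$. Choose $j$ with $d_j\notin U$.

Replace the coordinate $\tau$ by $c_{n+1}=c_j+\tau$. This is an invertible
linear change of coordinates, and the element $1$ has $c_{n+1}=1$. Let
$J_i=\{1,\dots,n\}\setminus\{i\}$ for $i\le n$, and let $J_{n+1}=J_j$. On
the subalgebra we have
\[
 c'_i=c_i\vee\bigvee_{l\in J_i}a_l\qquad\text{for all }i\le n+1 .
\]
Only the case $i=n+1$, where $c'_{n+1}=c'_j+\tau'$, needs checking. If
$a=0$, both sides equal $c_j+\tau$. If $a\neq0$, then $\tau'=0$. Moreover,
$a\neq d_j$, so $a_l=1$ for some $l\in J_j$, and both sides equal $1$.

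For $\varepsilon=1$, take reflexive worlds $v_1,\dots,v_n$ and
$w_1,\dots,w_{n+1}$, and let $w_i$ also see the worlds $v_l$ with
$l\in J_i$. Send an element to the set whose characteristic function is
$a_l$ at $v_l$ and $c_i$ at $w_i$. By the displayed equation, this is an
embedding.

For $\varepsilon=0$, take the equivalence classes
$\{i\}\times(\{0\}\cup J_i)$ for $i\le n+1$. Send an element to the set
whose characteristic function is $c_i$ at $(i,0)$ and $c_i+a_l$ at $(i,l)$.
This map is linear, preserves $1$, and is injective because the sets $J_i$
cover $\{1,\dots,n\}$. The image of an element meets the $i$th class if and
only if $c'_i=1$, so the map also preserves $\D$.
\end{pf}

We enlarge these algebras by three operations, each of which has a
counterpart on frames. Below, $x$ ranges over the old algebra and
$\D^{\mathrm{old}}$ is its diamond.
\begin{description}
\item[Tail.] Add basis vectors $z_1,\dots,z_r$, write $Z_j=z_j+\dots+z_r$,
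 and add $Z_1$ to the element $1$. Let $z$ be in the span of the new
 vectors. Put $\D(x+z)=\D^{\mathrm{old}}x+Z_1$ if $x\neq0$, and put
 $\D z=Z_j$ if $j$ is the least index occurring in $z\ne0$. On a frame, add
 worlds $z_1,\dots,z_r$, where $z_j$ sees all old worlds and
 $z_1,\dots,z_j$.
\item[Hub.] Add a basis vector $h$, and add $h$ to the element $1$. Put
 $\D x=\D^{\mathrm{old}}x+h$ if $x\ne0$, and put $\D(x+h)=1$ for all $x$. On
 a frame, add a reflexive world $h$ that sees, and is seen by, all old
 worlds.
\item[Padding.] For $2\le i\le k$, put $\D_ix=1$ if $x\ne0$. On a frame,
 put $R_i=W\times W$.
\end{description}
Each operation takes subalgebras to subalgebras. An embedding of a
subalgebra into $\mathfrak F^+$ sends nonzero elements to nonempty sets, so
it extends to an embedding of the enlarged subalgebra into the algebra of
the enlarged frame. By Lemma~\ref{lem:rep}, the following algebras are
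therefore $m$-representable over \cl{PO}, \cl{RS}, and \cl{EQ},
respectively:
\begin{itemize}
\item $A_{\cl{PO}}$, obtained from $G^1$ by adding a tail and then padding;
\item $A_{\cl{RS}}$, obtained from $G^0$ by adding a hub and then padding;
\item $A_{\cl{EQ}}$, obtained from $G^0$ by padding.
\end{itemize}

Next we exhibit a property of Kripke structures that these algebras lack.
Take variables $q,e_0,p_1,\dots,p_n$, and write $p_a=\sum_ia_ip_i$ for
$a\in\GF^n$. Let $\chi_0=\Delta_{e_0}q$. The \emph{tests}
$\sigma_1,\dots,\sigma_r$ are the formulas
\[
 \Delta_{p_a}q\quad(a\ne0)\qquad\text{and}\qquad
 \chi_0+\D q+\sum_{a\neq0}\D p_a .
\]
In each of the three algebras, assign $t=(0,0,1)$ to $q$, assign
$u=(0,\one,0)$ to $e_0$, and assign $(d_i,0,0)$ to $p_i$.

\begin{lemma}\label{lem:cover}
In every structure, $\chi_0\subseteq\sigma_1\cup\dots\cup\sigma_r$. In each
of the three algebras, $\chi_0$ has value $t$ and all tests have value $0$.
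\end{lemma}
\begin{pf}{Lem.~\ref{lem:cover}}
Suppose that a world satisfies $\chi_0$ but none of the formulas
$\Delta_{p_a}q$ with $a\ne0$. It satisfies $\D q$ by~\eqref{eq:basic}, and
hence at least one of $\D p_a$ and $\D(q+p_a)$. These two have the same
truth value, so $\D p_a$ holds for all $a\ne0$. The last test thus has
$2^n+1$ true summands, and it is true.

In the algebras, let $\D^G$ be the diamond of $G^\varepsilon$. Every nonzero
$x\in G^\varepsilon$ satisfies $\D x=\D^Gx+N$, where $N$ is $Z_1$, $h$, or
$0$, respectively. Since $\D^G$ fixes $t$, $u$, and $t+u$, the value of
$\chi_0$ is $t$. For $a\ne0$ we have $\D^G(a,0,1)=\D^G(a,0,0)$, so
$\Delta_{p_a}q$ has value $0$.

Finally, $\sum_{a\ne0}\D^G(a,0,0)=0$. Indeed, the vectors of $\GF^n$ sum to
$0$ as $n\ge2$, and $c'_i=1$ holds for exactly the $2^n-2$ vectors
$a\notin\{0,d_i\}$. So the last test has value $t+(t+N)+(2^n-1)N=0$.
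\end{pf}

If conjunction were available, the formula
$\chi_0\wedge\neg\sigma_1\wedge\dots\wedge\neg\sigma_r$ would express this
discrepancy. We replace it by a device that applies one test at a time and
may move to a different world in between.

Call a formula $f(x,s,e)$ a \emph{sieve} for \cl{F} if there is a string
$\Gamma$ of diamonds such that
$f(x,s,e)\subseteq\Gamma(x\setminus s)$ in every \cl{F}-structure. Given a
sieve and new variables $e_1,\dots,e_r$, define
\[
 \chi_j=f(\chi_{j-1},\,\Gamma^{j-1}\sigma_j,\,e_j)\qquad(1\le j\le r).
\]

\begin{lemma}\label{lem:unsat}
The formula $\chi_r$ is \cl{F}-unsatisfiable.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:unsat}}
In an \cl{F}-structure, let
$X_j=\chi_0\setminus(\sigma_1\cup\dots\cup\sigma_j)$. We have
$\chi_j\subseteq\Gamma^jX_j$ by induction on $j$, because
\[
 \chi_j\subseteq
 \Gamma\bigl(\Gamma^{j-1}X_{j-1}\setminus\Gamma^{j-1}\sigma_j\bigr)
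 \subseteq\Gamma^j(X_{j-1}\setminus\sigma_j).
\]
By Lemma~\ref{lem:cover}, $X_r$ is empty.
\end{pf}

It remains to find sieves for which $\chi_r$ has a nonzero value. Two will
suffice. Call a relation $Q$ \emph{shift-reflexive} if $vQw$ implies $wQw$.

\begin{lemma}\label{lem:refl}
Let $\B$ be a string of diamonds whose composite relation $Q$ is
shift-reflexive in all \cl{F}-frames. Put
\[
 y=x+\B x,\qquad g=\B(y+\B\B s)+\B\B\B s,\qquad f=\Delta_e\B g .
\]
Then $f$ is a sieve for \cl{F}, with $\Gamma=\D\B\B\B$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:refl}}
By~\eqref{eq:basic} and shift-reflexivity, it suffices to show that $g$ is
false at each world $w$ with $wQw$ and $w\notin\B\B(x\setminus s)$. All
worlds $Q$-reachable from $w$ are $Q$-reflexive. At these worlds, $y$ says
that $\B x$ is true and $x$ is false.

If no $Q$-successor of $w$ lies in $y$, then the two summands of $g$ agree
at $w$. Otherwise $w\in\B\B x$. Then $w\in\B\B s$, and so $w\in\B\B\B s$. We
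need a $Q$-successor of $w$ in $y+\B\B s$. If $w\notin y$, then $w$ itself
is one. If $w\in y$, then $w$ has a $Q$-successor $v\in x$. We have
$v\notin y$, and $v\in s$ by the choice of $w$. Hence $v\in\B\B s$, and $v$
is the required successor.
\end{pf}

\begin{lemma}\label{lem:trans}
Let $R_1$ be transitive in all \cl{F}-frames. Put
\[
 b=x*e,\qquad y=(\D x)*b,\qquad g=\D(y+\D s)+\D\D s,\qquad f=\Delta_eg .
\]
Then $f$ is a sieve for \cl{F}, with $\Gamma=\D\D$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:trans}}
By~\eqref{eq:basic}, it suffices to show $g\subseteq\D(x\setminus s)$.
Transitivity and~\eqref{eq:basic} give $y\subseteq\D b\subseteq b$. Let
$w\notin\D(x\setminus s)$, and let $S$ be the set of $R_1$-successors of
$w$. The set $S$ is closed under $R_1$, and $x\subseteq s$ within $S$. So
within $S$ we have
\[
 y\subseteq b\subseteq\D x\subseteq\D s .
\]
Suppose that $w\in g$. Since $y+\D s\subseteq\D s$ within $S$, the set $\D s$
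meets $S$ and $y+\D s$ does not. Hence the four displayed sets coincide on
$S$ and are nonempty there. In particular, $\D x+b$ misses $S$. But
$y\subseteq\D(\D x+b)$ by~\eqref{eq:basic}, so $y$ misses $S$ as well. This
is a contradiction.
\end{pf}

We now evaluate $\chi_r$. By Lemma~\ref{lem:cover}, $\chi_0$ has value $t$
and every $\Gamma^{j-1}\sigma_j$ has value $0$. So the value of $\chi_j$
arises from the value $x$ of $\chi_{j-1}$ as $f(x,0,e_j)$. For the sieves of
Lemmas~\ref{lem:refl} and~\ref{lem:trans}, respectively, this is
\[
 \Delta_{e_j}\B\B(x+\B x)\qquad\text{and}\qquad
 \Delta_{e_j}\D\bigl((\D x)*(x*e_j)\bigr).
\]
\begin{description}
\item[Case (a):] In $A_{\cl{PO}}$, assign $z_j$ to $e_j$ for $j\ge1$. Write
 $z_0=t$, $Z_0=t+Z_1$, and $Z_{r+1}=0$. Then $\D z_j=\D Z_j=Z_j$ for
 $0\le j\le r$, and hence $\Delta_{z_j}Z_j=Z_{j+1}+Z_j=z_j$.

 Let $1\le j\le r$. In the reflexive case, use Lemma~\ref{lem:refl} with
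 $\B=\D$, and note that $z_{j-1}+\D z_{j-1}=Z_j$. In the transitive case,
 use Lemma~\ref{lem:trans}, and note that $z_{j-1}*z_j=Z_j$ and
 $Z_{j-1}*Z_j=Z_j$. Either way, $f(z_{j-1},0,z_j)=\Delta_{z_j}Z_j=z_j$. So
 $\chi_r$ has value $z_r\ne0$.

\item[Case (b):] The square of a symmetric relation is shift-reflexive, so
 Lemma~\ref{lem:refl} applies with $\B=\D\D$. In $A_{\cl{RS}}$, we have
 $1=u+h$ and $\B t=\D(t+h)=1$. Hence $\B\B(t+\B t)=1$. Assign $u+t$ to $e_j$
 for all $j\ge1$. Then
 \[
  f(t,0,u+t)=\D(t+h)+\D(u+t)=1+(u+t+h)=t .
 \]
 So $\chi_r$ has value $t\ne0$.

\item[Case (c):] Reflexive relations and Euclidean relations are
 shift-reflexive, so Lemma~\ref{lem:refl} applies with $\B=\D_2$. In
 $A_{\cl{EQ}}$, every $x\notin\{0,1\}$ satisfies $\B\B(x+\B x)=1$. Assign
 $e=(d_1,0,0)$ to $e_j$ for all $j\ge1$. For such $x$,
 \[
  f(x,0,e)=\D(d_1,\one,0)+\D(d_1,0,0)=(0,d_1,0)\notin\{0,1\}.
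 \]
 Since $t\notin\{0,1\}$, the formula $\chi_r$ has value $(0,d_1,0)\ne0$.
\end{description}
In each case, $\chi_r+1$ is \cl{F}-valid by Lemma~\ref{lem:unsat} and not
derivable by Lemma~\ref{lem:local}.
\end{pf}

Part~(a) covers \cl{T}, \cl{K4}, \cl{KD4}, and \cl{S4}, part~(b) covers
\cl{KB}, \cl{KDB}, and \cl{KTB}, and part~(c) covers the six Euclidean
classes for $k\ge2$. These are all the negative entries of
Table~\ref{tab:cube}.

\subsection*{Two further consequences}
Grzegorczyk's logic \cl{Grz} is the logic of the finite partial
orders~\cite{CZ}. The identities that hold in all topological spaces, with
$\D$ read as closure, are exactly those of \cl{S4}~\cite{MT}. So part~(a)
with $k=1$ gives the following.

\begin{corollary}
For every normal logic between \cl{T} and \cl{Grz}, or between \cl{K4} and
\cl{Grz}, the affine identities have no basis in finitely many variables.
In particular, this holds for the identities of closure, symmetric
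difference, and the two constants in topological spaces.
\end{corollary}

If we ask for derivations from premises, the answer is negative on the
whole cube. So Rautenberg's theorem does not extend even to \cl{K} or to
uni-modal \cl{S5}.

\begin{corollary}\label{cor:rules}
Let $k\ge1$ and $\cl{EQ}\subseteq\cl{F}$. No calculus of bounded width that
is sound for \cl{F} derives the conclusion of every \cl{F}-sound rule from
its premises.
\end{corollary}
\begin{pf}{Cor.~\ref{cor:rules}}
By Lemma~\ref{lem:cover}, the rule with premises
$\sigma_1+1,\dots,\sigma_r+1$ and conclusion $\chi_0+1$ is sound for all
frames and fails in $A_{\cl{EQ}}$. Apply Lemma~\ref{lem:local}.
\end{pf}

\section{Affine Logic on Uni-Modal Euclidean Frames Is Finitely
Axiomatizable}\label{sec:pos}
Let (V) consist of associativity and commutativity of $+$, the identities
$x+0=x$ and $x+x=0$, and $\D_i0=0$ for $i\le k$. Let (D) consist of
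$\D_i1=1$ for $i\le k$. For $k=1$, we also consider
\begin{align}
 \D(x+1)&=\D(x+\D1),\tag{E1}\\
 \Delta_z(\D x+\D y)&=\Delta_z\D x+\Delta_z\D y,\tag{E2}\\
 \Delta_y\Delta_z\D x&=\Delta_{y+z}\Delta_z\D x,\tag{E3}\\
 \Delta_y\Delta_z\D x&=\Delta_z\Delta_y\D x,\tag{E4}\\
 \D(\D x+\D y)&=\D x+\D y,\tag{E5}\\
 \D(x+\D x+1)&=\D1,\tag{E6}\\
 \Delta_x\Delta_y(x*y)&=0.\tag{E7}
\end{align}
The \emph{guarded form} of an identity $\varphi=\psi$ is
$\D(p+\varphi)=\D(p+\psi)$, where $p$ is a new variable.

\begin{theorem}\label{thm:pos}
The following finite sets are bases.
\begin{enumerate}
\item[(a)] For every $k$: (V) for \cl{K}. Adding (D) gives a basis for
 \cl{KD}.
\item[(b)] For $k=1$: (V) and (E1)--(E7) for \cl{K45} and for \cl{KB5}.
 Adding (D) gives a basis for \cl{KD45} and for \cl{S5}.
\item[(c)] For $k=1$: (V), (E1)--(E3), and the guarded forms of (E4)--(E7)
 for \cl{K5}. Adding (D) gives a basis for \cl{KD5}.
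\end{enumerate}
\end{theorem}

\begin{pf}{Thm.~\ref{thm:pos}}
The identities (V) are valid on all frames, and (D) is valid on serial
ones. Under (V), the identities $\varphi=\psi$ and $\varphi+\psi=0$ are
interderivable. For completeness, it therefore suffices to derive
$\varphi=0$ for each unsatisfiable $\varphi$.

\paragraph{Part (a).}
This is the normal form behind the algorithm of~\cite{HSS}, and we include
a short argument. We use induction on modal depth. Write an unsatisfiable
formula as $\varphi=\lambda+\sum_i\sum_{\psi\in\Psi_i}\D_i\psi$, where
$\lambda$ has no diamonds. By induction, we may assume that the members of
each $\Psi_i$ are satisfiable and pairwise inequivalent, and for \cl{KD}
also that none is valid.

Suppose that $\Psi_i\ne\emptyset$. Choose $\psi_0\in\Psi_i$ that is implied
by no other member. For each other $\psi\in\Psi_i$, take a structure with a
world where $\psi$ is true and $\psi_0$ is false. For \cl{KD}, take one more
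with a world where $\psi_0$ is false. Add to their disjoint union a new root
whose $R_i$-successors are these worlds. For \cl{KD}, give it the same
successors in the other relations. Now attach a further structure, giving
the root an additional $R_i$-successor that satisfies $\psi_0$. This changes
exactly one summand of $\varphi$ at the root, which contradicts
unsatisfiability. So $\varphi=\lambda$, and (V) derives $\lambda=0$.

\paragraph{Validity in parts (b) and (c).}
From now on, $k=1$. A \emph{cluster} is a nonempty set $C$ of worlds each of
which sees exactly $C$. In a Euclidean frame, a world $w$ either has no
successors, or its successors form a nonempty subset $S$ of a cluster $C$.
If the frame is also transitive, as all frames in part~(b) are, then $S=C$.

A \emph{modal sum} is a possibly empty sum of formulas $\D\psi$. Both sides
of (E1)--(E7) are modal sums, so they are false at worlds without
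successors. Otherwise, a modal sum $\mu$ is constant on $C$, and
\begin{equation}\label{eq:delta}
 w\in\Delta_y\mu\quad\Longleftrightarrow\quad
 \mu\text{ is true on $C$ and $y$ is constant on }S .
\end{equation}
This gives (E2) and (E3), and (E1) holds because $\D1$ is true on $C$.

Now let $S=C$. Then (E4) follows from~\eqref{eq:delta}, and (E5) is
immediate. For (E6), the formula $x+\D x+1$ equals $x$ on $C$ if $x$ meets
$C$, and it equals $1$ on $C$ otherwise. For (E7), if $x$ and $y$ are
constant on $C$, then one of $x$, $y$, and $x+y$ misses $C$, so $x*y$ is
false on $C$. In particular, (E4)--(E7) hold at all worlds of a cluster.
Their guarded forms are therefore valid on all Euclidean frames.

\paragraph{A decomposition of modal sums.}
Write $\varphi\approx\psi$ if (V) and (E1)--(E7) derive $\varphi=\psi$. Fix
variables $p_1,\dots,p_n$, and let $L$ be the space of linear forms in them.
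By (V), every formula in these variables can be written as
$\alpha+\ell+\mu$ with $\alpha\in\GF$, $\ell\in L$, and a modal sum $\mu$.
By (V) and (E1),
\begin{equation}\label{eq:step}
 \D(\alpha+\ell+\mu)=\D\ell+\Delta_\ell(\mu+\alpha\D1).
\end{equation}

By (V) and (E5), every modal sum satisfies $\mu\approx\D\mu$. So the maps
$\Delta_\ell$ act on modal sums modulo $\approx$ as linear operators, by
(E2), and they commute, by (E4). The operator $\Delta_0$ is the identity.
Putting $y=0$ in (E3) then shows that each $\Delta_\ell$ is idempotent. For
$U\subseteq L$, define
\[
 \pi_U=\prod_{\ell\in U}\Delta_\ell
       \prod_{\ell\in L\setminus U}(\mathrm{id}+\Delta_\ell).
\]
We also regard $\pi_U\mu$ as a formula, by fixing an order of the factors.
The operators $\pi_U$ sum to the identity. Moreover, $\Delta_\ell\pi_U$ is
$\pi_U$ for $\ell\in U$ and $0$ for $\ell\notin U$. Hence, if $\pi_U\ne0$,
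then $0\in U$, and $U$ is closed under addition by (E3). Thus
\begin{equation}\label{eq:dec}
 \mu\approx\sum_U\pi_U\mu ,
\end{equation}
where $U$ ranges, here and below, over the subspaces of $L$.

For an assignment $v\in\GF^n$, let $C(U,v)$ be the cluster whose worlds are
the assignments that agree with $v$ on all forms in $U$. The forms that are
constant on this cluster are exactly those in $U$. By~\eqref{eq:delta},
$\pi_U\mu$ agrees with $\mu$ on $C(U,v)$, and $\pi_{U'}\mu$ is false there
for $U'\ne U$.

\begin{lemma}\label{lem:comp}
If a modal sum $\mu$ is false on $C(U,v)$ for all $v$, then
$\pi_U\mu\approx0$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:comp}}
Work modulo $\approx$, and let
$Y=\{\pi_U(\alpha\D1+\D\ell)\mid\alpha\in\GF,\ \ell\in U\}$. For
$\ell,\ell'\in U$, the identity (E7) gives $\pi_U(\ell*\ell')\approx0$. So
$Y$ is closed under addition. It contains $\pi_U\D1$, and it contains
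$\pi_U\D\ell$ for all $\ell\in U$.

By (E1) and (E6), we have $\Delta_\ell(\D\ell+\D1)\approx\D\ell+\D1$. For
$\ell\notin U$, applying $\pi_U$ gives $\pi_U\D\ell\approx\pi_U\D1$. Hence
$\pi_U\D\ell\in Y$ for all $\ell\in L$. By~\eqref{eq:step} and induction on
modal depth, $\pi_U$ maps every modal sum into $Y$.

So $\pi_U\mu\approx\pi_U(\alpha\D1+\D\ell)$ for some $\alpha$ and some
$\ell\in U$. Evaluating both sides on $C(U,v)$ gives $0=\alpha+\ell(v)$ for
all $v$. Hence $\alpha=0$ and $\ell=0$.
\end{pf}

\paragraph{Completeness in part (b).}
Let $\alpha+\ell+\mu$ be unsatisfiable. In the serial cases, (D) lets us
absorb $\alpha$ into $\mu$. In the other cases, a world without successors
at which all variables are false shows that $\alpha=0$. On the cluster of
all assignments, $\mu$ is constant, so $\ell$ is constant and hence
$\ell=0$. Thus $\mu$ is false on every cluster. Now~\eqref{eq:dec} and
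Lemma~\ref{lem:comp} give $\mu\approx0$.

\paragraph{Completeness in part (c).}
Here equality means derivability from the set in part~(c). Consider the
relation ``$\D(\chi+\varphi)=\D(\chi+\psi)$ for all $\chi$'' between
$\varphi$ and $\psi$. It is an equivalence relation that respects $+$. It
also respects $\D$, as one sees by taking $\chi=0$. It contains all
instances of (V) and (E1)--(E7), and therefore it contains $\approx$. So we
may rewrite by $\approx$ under a diamond, and in particular in the argument
of $\Delta_\ell$.

By (E2), each $\Delta_\ell$ is then additive on modal sums. For
$\ell'\in U$ we have $\pi_U\mu\approx\Delta_{\ell'}\D\pi_U\mu$, so (E3)
gives $\Delta_\ell\pi_U\mu=\Delta_{\ell+\ell'}\pi_U\mu$. Choose a set $L_U$
of representatives of $L/U$ that contains $0$. By~\eqref{eq:step}
and~\eqref{eq:dec}, every formula can be written as
\[
 \varphi=\alpha+\ell_0+\sum_{\ell\ne0}\beta_\ell\D\ell
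   +\sum_U\sum_{\ell\in L_U}\Delta_\ell\pi_U\mu_{U,\ell},
\]
with $\alpha,\beta_\ell\in\GF$, $\ell_0\in L$, and modal sums
$\mu_{U,\ell}$. For \cl{KD5}, we first replace the constant summand using
(D), so that $\alpha=0$.

Let $\varphi$ be unsatisfiable. For \cl{K5}, we get $\alpha=0$ as in
part~(b). Evaluate $\varphi$ at a new root that sees a nonempty set
$S\subseteq C(U,v)$. This frame is serial and Euclidean. The assignment at
the root affects only $\ell_0$, so $\ell_0=0$. By~\eqref{eq:delta},
\[
 0=\sum_{\ell\ne0}\beta_\ell\,[\ell\text{ meets }S]
  +\sum_{\ell\in L_U}[\ell\text{ is constant on }S]\,
   [\mu_{U,\ell}\text{ is true on }C(U,v)],
\]
where brackets denote truth values in $\GF$.

First take $U=\{0\}$ and $\ell\ne0$. For the two choices $S=\{\ell=0\}$ and
$S=\{\ell=1\}$, the right-hand sides differ by exactly $\beta_\ell$. So all
$\beta_\ell$ are $0$.

Now take any $U$ and $v$. The choice $S=C(U,v)$ shows that $\mu_{U,0}$ is
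false on $C(U,v)$. For $\ell\in L_U\setminus\{0\}$, let $S$ be the half of
$C(U,v)$ on which $\ell$ is false. The forms that are constant on $S$ are
those in $U\cup(\ell+U)$, so $\mu_{U,\ell}$ is false on $C(U,v)$ too. By
Lemma~\ref{lem:comp}, $\pi_U\mu_{U,\ell}\approx0$ for all $U$ and
$\ell\in L_U$. Since $\Delta_\ell0=0$, we obtain $\varphi=0$.
\end{pf}

\section{Conclusion}
Theorems~\ref{thm:neg} and~\ref{thm:pos} establish Table~\ref{tab:cube}.
The affine logic of a class in the modal cube has a finite axiomatization
by sound rules if and only if the class is \cl{K} or \cl{KD}, or it is
Euclidean and there is only one modality.

In the full language, independent modalities are axiomatized by putting
their separate axioms together~\cite{KrW}. In the affine language this
fails already for the logic studied by Krebs and Meier: one \cl{S5}
modality has a basis in three variables, whereas two need infinitely many
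variables. Symmetry is not needed for the failure of finite
axiomatizability, which also occurs on partial orders. Our results make no
claim about the complexity of affine satisfiability for \cl{T} and \cl{S4},
but they exclude every normalization procedure that rests on finitely many
identities.

Two questions remain. Our rules preserve truth throughout a structure, and
we do not know whether the negative entries of the table persist if rules
need only preserve validity. It would also be interesting to locate the
boundary among the extensions of \cl{S4}, beginning with \cl{S4.3}.

\end{document}
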